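# A short proof of the information-geometric asymmetry between cause and effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information-geometric causal inference rests on a theorem of Janzing et al. about invertible relations $Y=f(X)$. Five formulations of the independence of $P_X$ and $f$ are equivalent, and if they hold for a non-trivial $f$, their five backward counterparts fail with a definite sign. We prove all of this by one substitution. The statements only compare the means of a single log-likelihood ratio under three distributions, and the theorem reduces to the fact that $t-1$ and $\log t$ have the same sign. The proof applies to arbitrary domains and reference distributions. It uses no convexity, not even the non-negativity of relative entropy.

*Keywords:* deterministic causal relations, log-likelihood ratio, symmetrized relative entropy

## 1. Introduction

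When two variables are related by an invertible function, there is no noise whose structure could reveal which of them is the cause. [1] proposed to use instead the idea that the distribution of the cause is chosen independently of the function. For increasing diffeomorphisms of $[0,1]$, they showed that if the input density is uncorrelated with $\log f'$, then the output density is positively correlated with $\log (f^{-1})'$, unless $f$ is the identity.

[2] extends this asymmetry to general bijections and reference distributions. Theorem 2 of that paper gives five equivalent forms of the independence condition. Theorem 3, its main identifiability result, shows that each form is violated in the backward direction. The proof passes from one form to the next by moving selected terms along $f$ or $f^{-1}$. It also uses a lemma on Pythagorean triples and the strict positivity of relative entropy. The later accounts [3, 4] refer to the original calculations, [5] recalls the same transport argument, and [6] gives a textbook treatment of the interval case. We know of no simpler proof of the general statement than that of [2].

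Here we obtain both theorems, and the size of the violation, from one computation. Section 2 fixes the notation. Section 3 contains the proof and its consequence for the inference method. Section 4 compares it with the earlier arguments, which were already short and from which it borrows. Fig. 1 lists the results, and the proof itself is in Subsection 3.2.

| Result here | Contents | Counterpart in [2] |
|---|---|---|
| Theorem 1(a) | Equivalence of the forward conditions | Theorem 2 |
| Theorem 1(b) | Sign and size of the backward violations | Theorem 3 and expression (22) |
| Corollary 1 | Approximate independence | Postulate 2 and Subsection 4.3 |

Figure 1: Overview of the results

## 2. Relative entropies and covariances as mean values

Let $f:D_X\to D_Y$ be a bijection between measurable spaces, with $f$ and $f^{-1}$ measurable, and let $Y=f(X)$. Let $U_X$ and $U_Y$ be reference distributions for $X$ and $Y$. They are arbitrary, and may in particular be the projections of $P_X$ and $P_Y$ onto reference manifolds. We write $\overrightarrow{P}_Y$ for the image of $U_X$ under $f$, and $\overleftarrow{P}_X$ for the image of $U_Y$ under $f^{-1}$.

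If $Q$ is absolutely continuous with respect to $R$, then $Q/R$ denotes its density with respect to $R$, and

$$D(Q\,\|\,R):=\int\log\frac QR\,dQ=\int \frac QR\log\frac QR\,dR\,.$$

Since $t\log t$ is bounded below, this integral exists and is never $-\infty$. As in [2], the relative entropies we write down are assumed to be defined in this sense. Thus $P_X$ is absolutely continuous with respect to $U_X$, and $U_X$ and $\overleftarrow{P}_X$ have the same null sets.

The covariance used in [2, eq. (4)] is the difference of two means,

$$\mathrm{Cov}_R\Big(h,\frac QR\Big):=\int h\,dQ-\int h\,dR\,.$$

We say that it vanishes if the two means are equal, allowing both to be infinite.

Finally, we assume $D(P_X\,\|\,U_X)<\infty$. This is implicit in [2] and loses nothing, because this term is the smaller side of the strict inequality (I′) below. All other relative entropies may be infinite.

## 3. Asymmetry of invertible relations

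### 3.1. Motivation

The following example shows the mechanism of the proof.

**Example 1 (squaring on the unit interval).**
Let $f(x)=x^2$ on $[0,1]$, with uniform references. Then $\log f'(x)=\log 2+\log x$, and $\log (f^{-1})'$ takes the opposite value at $y=f(x)$. Uncorrelatedness of $\log f'$ and the input density means

$$\mathbb E[\log X]=\int_0^1\log x\,dx=-1\,.$$

Uncorrelatedness of $\log (f^{-1})'$ and the output density means

$$\mathbb E[\log X]=\int_0^1\log\sqrt y\,dy=-\tfrac12\,.$$

The two causal hypotheses therefore prescribe different values for the same number. We show that this always happens, with $\log f'$ replaced by the log-likelihood ratio of the two references.

### 3.2. Identifiability result

The forward conditions, numbered (12)–(16) in [2], are

$$
\begin{aligned}
&\text{(I)} & D(P_Y\|U_Y)&=D(P_Y\|\overrightarrow P_Y)+D(\overrightarrow P_Y\|U_Y)\\
&\text{(II)} & \mathrm{Cov}_{U_X}\big(\log(\overleftarrow P_X/U_X),\,P_X/U_X\big)&=0\\
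&\text{(III)} & D(P_X\|\overleftarrow P_X)&=D(P_X\|U_X)+D(U_X\|\overleftarrow P_X)\\
&\text{(IV)} & D(P_Y\|U_Y)&=D(P_X\|U_X)+D(\overrightarrow P_Y\|U_Y)\\
&\text{(V)} & D(P_X\|\overleftarrow P_X)&=D(P_Y\|\overrightarrow P_Y)+D(\overrightarrow P_Y\|U_Y)\,.
\end{aligned}
$$

The backward violations, numbered (17)–(21) there, are

$$
\begin{aligned}
&\text{(I}'\text{)} & D(P_X\|\overleftarrow P_X)+D(\overleftarrow P_X\|U_X)&>D(P_X\|U_X)\\
&\text{(II}'\text{)} & \mathrm{Cov}_{U_Y}\big(\log(\overrightarrow P_Y/U_Y),\,P_Y/U_Y\big)&>0\\
&\text{(III}'\text{)} & D(P_Y\|U_Y)+D(U_Y\|\overrightarrow P_Y)&>D(P_Y\|\overrightarrow P_Y)\\
&\text{(IV}'\text{)} & D(P_Y\|U_Y)+D(\overleftarrow P_X\|U_X)&>D(P_X\|U_X)\\
&\text{(V}'\text{)} & D(P_X\|\overleftarrow P_X)+D(\overleftarrow P_X\|U_X)&>D(P_Y\|\overrightarrow P_Y)\,.
\end{aligned}
$$

**Theorem 1 (forward independence and backward violation [2]).**

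*(a) Conditions (I)–(V) are equivalent.*

*(b) If they hold and $\overrightarrow P_Y\neq U_Y$, then (I′)–(V′) hold. In each of them, the left side exceeds the right side by*

$$J:=D(\overleftarrow P_X\,\|\,U_X)+D(U_X\,\|\,\overleftarrow P_X)\,.$$

Proof: Rename each point $f(x)$ as $x$. This changes no density ratio and no integral,¹ and it leaves only three distributions:

$$P:=P_X=P_Y\,,\qquad U:=U_X=\overrightarrow P_Y\,,\qquad V:=\overleftarrow P_X=U_Y\,.$$

Set $c:=D(P\|U)$, and let $p,u,v$ be the means of $\log(V/U)$ under $P,U,V$, respectively. Since $\log(P/V)=\log(P/U)-\log(V/U)$ holds $P$-almost surely, the definition of $D$ gives²

$$D(P\|V)=c-p\,,\qquad D(U\|V)=-u\,,\qquad D(V\|U)=v\,.\tag{1}$$

Condition (II) now reads $p=u$, and the other four conditions all read $c-p=c-u$. This proves (a).

Likewise, (II′) reads $v-p>0$, and the other four inequalities all read $c-p+v>c$. If $p=u$, the left side therefore exceeds the right side in each case by

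$$v-u=J=\int\Big(\frac VU-1\Big)\log\frac VU\;dU\,.\tag{2}$$

The two factors have the same sign and vanish only where $V/U=1$. Hence $J>0$ whenever $V\neq U$. This proves (b). $\square$

¹ Let $Q',R'$ be the images under $f^{-1}$ of distributions $Q,R$ on $D_Y$. By the definition of an image measure, $\int\varphi\,dR=\int\varphi\circ f\,dR'$. Taking $\varphi=1_{f(A)}\,Q/R$ gives $Q'(A)=\int_A (Q/R)\circ f\,dR'$ for all measurable $A$, that is, $Q'/R'=(Q/R)\circ f$.

² Since $c$ is finite and no relative entropy is $-\infty$, the three means exist, and $-p,-u,v\in(-\infty,\infty]$. Thus $\infty-\infty$ never occurs in the proof.

### 3.3. Consequence for the inference method

The method of [1, 2] infers $X\to Y$ when the score

$$C_{X\to Y}:=D(P_X\,\|\,U_X)-D(P_Y\,\|\,U_Y)$$

is negative. Its underlying postulate requires (I)–(V) to hold only approximately. Since (1) and (2) do not depend on these conditions, they also tell us how large the error may be.

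**Corollary 1 (approximate independence).**
*Let all the relative entropies above be finite, and let $\varepsilon$ be the covariance in (II). Then the left side minus the right side equals $J-\varepsilon$ in each of (I′)–(V′), and*

$$C_{X\to Y}=\varepsilon-D(\overrightarrow P_Y\,\|\,U_Y)\,.$$

Proof: We have $\varepsilon=p-u$. Hence $v-p=J-\varepsilon$, and $C_{X\to Y}=c-(c-p)=p=\varepsilon+u$. $\square$

The backward violations thus keep their sign exactly when $\varepsilon<J$, and the method infers $X\to Y$ exactly when $\varepsilon<D(\overrightarrow P_Y\|U_Y)$. The number $p$ in the proof is the score itself. Forward independence requires it to equal $u$, and backward independence requires it to equal the larger number $v$.

## 4. Discussion

The ingredients of the proof are known. The mean log-likelihood ratio, its invariance under bijections, and the integral (2) go back to Jeffreys [7] and Kullback and Leibler [8]. The first identity in (1) is standard in information geometry [9], and it is the computation behind Lemma 3 of [2]. The renaming step is suggested by Figure 6 of [2], where $f^{-1}$ maps one triangle of distributions onto another.

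The closest earlier argument is the one for uniform references on $[0,1]$ in [1, Section 2] and [2, Lemma 4]. It ends with the integral of $(f'-1)\log f'$, or its analog for $f^{-1}$, which is a special case of (2). It yields only the implication from (II) to (II′), and only for differentiable $f$. A non-injective, discrete analog of the first statement of Corollary 1 is Lemma 10 of [2], and [3] interprets the score as a comparison of log-likelihoods.

Our contribution is to show that this elementary ending suffices for the whole theorem, once everything is expressed through $p$, $u$ and $v$. Compared with the general proof in [2], this saves the following.

1. **The chain of implications.** [2] proves four equivalences and then derives one inequality, from which it deduces the other four. Here the bijection is removed once, after which the ten statements reduce to $p=u$ and $p<v$.

2. **The separate treatment of covariances.** [2] connects covariances with relative entropies through a lemma on Pythagorean triples. Here both are read off from the same three means, as is the size of the violation.

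3. **The positivity of relative entropy.** The general proof in [2] relies on Gibbs' inequality and its equality case, whereas we use only the sign of the logarithm. Our proof remains valid word for word for finite measures of any total mass, with $D$ and $\mathrm{Cov}$ given by the formulas of Section 2. For such measures Gibbs' inequality is false: $D(U\|2U)=-\log2$ for every probability distribution $U$.

Gibbs' inequality is still needed for a different statement, namely that the threshold $D(\overrightarrow P_Y\|U_Y)$ in Subsection 3.3 is positive when $\overrightarrow P_Y\ne U_Y$. The asymmetry in Theorem 1 does not depend on it.

## References

[1] P. Daniušis, D. Janzing, J. Mooij, J. Zscheischler, B. Steudel, K. Zhang, and B. Schölkopf. Inferring deterministic causal relations. In *Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence (UAI)*, 2010. arXiv:1203.3475.

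[2] D. Janzing, J. Mooij, K. Zhang, J. Lemeire, J. Zscheischler, P. Daniušis, B. Steudel, and B. Schölkopf. Information-geometric approach to inferring causal directions. *Artificial Intelligence*, 182–183:1–31, 2012.

[3] D. Janzing, B. Steudel, N. Shajarisales, and B. Schölkopf. Justifying information-geometric causal inference. arXiv:1402.2499, 2014.

[4] J. Mooij, J. Peters, D. Janzing, J. Zscheischler, and B. Schölkopf. Distinguishing cause from effect using observational data: methods and benchmarks. *Journal of Machine Learning Research*, 17(32):1–102, 2016.

[5] M. Besserve, N. Shajarisales, D. Janzing, and B. Schölkopf. Cause-effect inference through spectral independence in linear dynamical systems: theoretical foundations. arXiv:2110.15595, 2021.

[6] J. Peters, D. Janzing, and B. Schölkopf. *Elements of Causal Inference: Foundations and Learning Algorithms.* MIT Press, 2017.

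[7] H. Jeffreys. An invariant form for the prior probability in estimation problems. *Proceedings of the Royal Society of London A*, 186:453–461, 1946.

[8] S. Kullback and R. A. Leibler. On information and sufficiency. *Annals of Mathematical Statistics*, 22(1):79–86, 1951.

[9] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158, 1975.
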